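# An Upper Bound Theorem for the Homology of Neural Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network changes the topology of its data by gluing points together, and the amount of gluing has been proposed as a measure of expressivity. We ask how much homology a given architecture can create in this way.

We answer this question for every $d$-dimensional polyhedral data space and all widths $n_1,\dots,n_L\ge 24d$. For $L\ge2$ and $1\le k\le d$, the largest $k$-th Betti number of the representation in layer $L$ has order
$$(n_1\cdots n_{L-1})^{d(k+1)}\;n_L^{\lfloor d/2\rfloor},$$
and this order is attained on an open set of weights. The last exponent comes from an extension of the asymptotic upper bound theorem for convex polytopes to the overlaps created by a ReLU layer. For networks with an affine output layer, we also determine the order of the largest Betti numbers and of the largest number of overlap regions.

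## 1 Introduction

The usual measure of the expressivity of a ReLU network is its number of linear regions. For $d$-dimensional inputs and wide layers, the maximum has order $(n_1\cdots n_L)^d$ (Montúfar et al., 2014). A topological alternative is to count the holes in a decision region (Bianchini & Scarselli, 2014; Ergen & Grillo, 2024). Both measures describe how the network cuts up its input space.

Empirical work has studied a different object: the *representation*, or image of the data in a hidden layer. Naitzat et al. (2020) followed its Betti numbers through trained networks using persistent homology. Beshkov (2025) described it without a metric, as a quotient of the data in which overlapping linear regions are glued together. That paper proposed overlaps as a measure of expressivity and left open how this measure depends on the architecture.

The closest results are those of Beshkov (2026), who realizes wedges and products of spheres as representations, up to homotopy. The wedge construction uses widths linear in the prescribed Betti numbers. The product construction reaches exponentially large Betti numbers by letting the input dimension grow. These constructions do not limit what an architecture can do. Bounds for decision regions do not apply either, because the images of different linear regions can cross each other.

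### 1.1 Our contributions

We prove upper and lower bounds for each Betti number of a representation (Theorem 4.1). For a fixed data space, they match up to multiplying the widths by an absolute constant. We also determine how the number of overlap regions scales in the output of a network (Theorem 4.2).

The main difficulty is the last hidden layer. It can cut a linear region into roughly $n_L^d$ pieces and project each piece differently. We show that the overlap of a fixed number of regions nevertheless has total Betti number $O(n_L^{\lfloor d/2\rfloor})$, however degenerate the weights are (Theorem 3.1). We then construct networks in which a constant fraction of all tuples of regions reach this order simultaneously.

Several ingredients are borrowed. The exponent $\lfloor d/2\rfloor$ is that of the upper bound theorem (McMullen, 1970), and we use the halving argument of Seidel (1995). We combine it with a triangular linear independence argument of the kind used by Frankl (1982), which Alon & Kalai (1985) connected to polytopes. Gabrielov et al. (2004) used fiber products to bound the homology of images. Our constructions start from the folding of Montúfar et al. (2014), and use grids of hyperplanes and products of polygons, both classical extremal examples.

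## 2 Decompositions of ReLU Networks

A *data space* $\mathcal M\subset\mathbb R^{n_0}$ is a union of $N$ convex polytopes whose largest dimension is $d\ge1$. Cubes and compact triangulated manifolds with flat simplices are examples. The ambient dimension $n_0$ is arbitrary.

The layers are $S_l(z)=\mathrm{ReLU}(W_lz+b_l)\in\mathbb R^{n_l}$, and $\Phi^l=S_l\circ\dots\circ S_1$. We write $\Phi^{\rm out}$ for $\Phi^L$ followed by an affine map to $\mathbb R^m$.

Homology has coefficients in any fixed field, and $\beta=\sum_k\beta_k$ is the total Betti number. In asymptotic statements about networks, $\mathcal M$ and $L$ are fixed and all hidden widths are large.

### 2.1 Linear regions

The *codeword* of a point lists the neurons with positive output. Let $G_J\subset\mathcal M$ be the set of points with codeword $J$.

For $n\ge d$, any $n$ hyperplanes cut a polytope of dimension at most $d$ into at most $\sum_{j\le d}\binom nj\le(en/d)^d$ pieces. So if all widths are at least $d$, then $\mathcal M$ is covered by
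$$R_l\le N\prod_{j\le l}(en_j/d)^d \tag{1}$$
convex polytopes on each of which $\Phi^l$ is affine.

### 2.2 Overlap regions

Write $x\sim x'$ when $\Phi^l(x)=\Phi^l(x')$. By compactness, $\Phi^l(\mathcal M)$ is homeomorphic to $\mathcal M/\!\sim$. The Betti numbers below are therefore the ranks of the quotient homology groups of Beshkov (2025). The next definition describes the classes in that paper's coarse overlap decomposition.

**Definition 2.1.** For $y\in\mathbb R^m$, let $\mathcal J(y)=\{J: y\in\Phi^{\rm out}(G_J)\}$. The *number of overlap regions* is the number of distinct sets $\mathcal J(y)$ with at least two elements.

## 3 Bounding the Homology of an Overlap

By (1), the preactivations of layer $L$ form a union of convex polytopes $P_a$. The representation is the union of the sets $\mathrm{ReLU}(P_a)$. Each of these has the homology of a point, because ReLU has convex fibers. All holes therefore come from the way these sets intersect.

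**Theorem 3.1.** *Let $P_1,\dots,P_r\subset\mathbb R^n$ be convex polytopes of dimension at most $d$. Then*
$$\beta\Big(\bigcap_{a=1}^r\mathrm{ReLU}(P_a)\Big)\le 2\cdot12^d\binom{(r+1)d}{d}\sum_{j\le\lfloor d/2\rfloor}\binom{n+d+1}{j}.$$

The bound needs no general position assumption and does not depend on the number of facets of the polytopes.

The proof is in Appendix B. Its starting point is that each active neuron imposes linear equations on the points that are glued. Only boundedly many of these equations are independent, so most neurons can switch on or off without changing the solution space. We count the switches that do change it, and use Morse theory to show that the others create no homology.

## 4 Results

### 4.1 Betti numbers of hidden representations

Let $B_k$ be the maximum of $\beta_k(\Phi^L(\mathcal M))$ over all weights and biases.

**Theorem 4.1.** *Let $1\le k\le d$, $L\ge2$ and $n_1,\dots,n_L\ge24d$. Then*
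$$\Big(\frac{n_L}{8d}\Big)^{\lfloor d/2\rfloor}\prod_{l<L}\Big(\frac{n_l}{36d}\Big)^{d(k+1)}\le B_k\le N^{k+1}\Big(\frac{n_L}{d}\Big)^{\lfloor d/2\rfloor}\prod_{l<L}\Big(\frac{66\,n_l}{d}\Big)^{d(k+1)}.$$
*The lower bound is met or exceeded on a nonempty open set of parameters.*

The upper bound is proved in Appendix B and the lower bound in Appendix C. The other degrees are immediate: $\beta_0$ cannot increase, and $\beta_k=0$ for $k>d$.

For two layers of width $n$, the maxima have the following orders.

| $d$ | linear regions | $\beta_1$ | $\beta_2$ | $\beta_3$ |
|---|---|---|---|---|
| 1 | $n^2$ | $n^2$ | 0 | 0 |
| 2 | $n^4$ | $n^5$ | $n^7$ | 0 |
| 3 | $n^6$ | $n^7$ | $n^{10}$ | $n^{13}$ |

### 4.2 Outputs and the number of overlap regions

**Theorem 4.2.** *Let $L\ge1$, $m\ge2$ and $1\le k\le\min(d,m-1)$. The maximum of $\beta_k(\Phi^{\rm out}(\mathcal M))$ is*
$$\Theta\big((n_1\cdots n_L)^{d(k+1)}\big),$$
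*and the maximum number of overlap regions is*
$$\Theta\big((n_1\cdots n_L)^{d\min(m,\,d+1)}\big).$$

Again the upper bounds are in Appendix B and the construction is in Appendix C.

## 5 Discussion

### 5.1 Depth and width

A layer of width $n$ contributes $n^{\lfloor d/2\rfloor}$ to its own representation, but $n^{d(k+1)}$ to every later one. Most of its capacity to glue only becomes available after the next affine map. Counting linear regions misses this distinction, since there every layer contributes $n^d$.

At constant width the exponent is $E(L)=d(k+1)(L-1)+\lfloor d/2\rfloor$. Thus some representations of depth $L$ and width $n$ require width $\Omega(n^{E(L)/E(L')})$ at depth $2\le L'<L$, even if only their homotopy type must be reproduced.

### 5.2 Limitations

The exponent $\lfloor d/2\rfloor$ uses the fact that the data is piecewise flat. On a round circle, two neurons active on short, partly overlapping arcs create a loop. One layer can therefore create $\lfloor n/2\rfloor$ loops, whereas on a fixed polygon the number is bounded. We do not determine the last exponent for curved data, or the effect of layers narrower than $24d$.

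Our results concern what an architecture can express. The holes we construct survive small changes of the weights, but they are small, and we make no claim that training finds them.

## 6 Conclusion

For polyhedral data and wide layers, we have determined how the homology of a representation can grow with each width. Overlaps of $k+1$ regions allow many more $k$-dimensional holes than there are regions, while the complexity of each overlap obeys the same power law as the number of faces of a convex polytope.

## A Prerequisites

A *polyhedron* here is a finite union of closed convex polyhedra. We use four standard facts.

**(P1) Convex fibers.** A continuous surjection between compact polyhedra with convex fibers induces isomorphisms on homology. This is a case of the Vietoris–Begle theorem (Spanier, 1966).

**(P2) Mayer–Vietoris inequalities** (see Basu, 2003). Polyhedra satisfy $\beta(X\cup Y)\le\beta(X)+\beta(Y)+\beta(X\cap Y)$ and
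$$\beta_k\Big(\bigcup_aY_a\Big)\le\sum_{r=1}^{k+1}\sum_{|I|=r}\beta_{k+1-r}\Big(\bigcap_{a\in I}Y_a\Big).$$
By induction, the first inequality gives
$$\beta\Big(C\cap\bigcap_{i=1}^t(A_i\cup C_i)\Big)\le3^t\tag{2}$$
for closed convex polyhedra $C,A_i,C_i$.

**(P3) Neighborhoods.** A compact polyhedron is a retract of an open neighborhood (Hatcher, 2002).

**(P4) Morse inequality** (cf. Banchoff, 1967). Let $Z$ be a triangulated compact polyhedron, and let $\psi$ be a linear function with distinct values on its vertices. Put
$$\Lambda_v=\{w:\psi(w)=-1,\ v+\epsilon w\in Z\text{ for all small }\epsilon>0\}.$$
Then $\beta(Z)\le\sum_v\tilde\beta(\Lambda_v)$. The sum is over vertices, $\tilde\beta$ is the total reduced Betti number, and $\tilde\beta(\emptyset)=1$. Indeed, adding the vertices in increasing order attaches cones over their lower links, and the lower link of $v$ is homotopy equivalent to $\Lambda_v$.

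## B Proofs

We first count the switches that change a system of equations. Call affine functions *in general position* if, at every point, those that vanish have linearly independent linear parts.

**Lemma B.1.** *Let $P$ be a polytope whose affine hull $H$ has dimension at most $d$, and let $h_1,\dots,h_n$ be affine functions in general position on $H$. Let $A_1,\dots,A_n$ be affine subspaces, possibly empty, of a real affine space $\mathcal A$ of dimension at most $D$. Define*
$$F(x)=\mathcal A\cap\bigcap_{i:\,h_i(x)>0}A_i,\qquad T(x)=\{i:h_i(x)=0,\ F(x)\not\subset A_i\}.$$
*The number of pairs $(F(x),T(x))$ with $x\in P$ and $F(x)\ne\emptyset$ is at most*
$$2\cdot3^d\binom{D+d}{d}\sum_{j\le\lfloor d/2\rfloor}\binom{n+d+1}{j}.$$

If all $A_i$ are empty, this is the asymptotic upper bound theorem. If they are generic hyperplanes, it gives the dependence on $n$ in the bound of Clarkson & Shor (1989) for faces violating at most $D$ constraints. We need arbitrary $A_i$, where any number of constraints may be violated.

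*Proof.* Call $(F(x),T(x))$ the *signature* of $x$. The bound increases with $d$ and is trivial for a point, so assume $\dim H=d\ge1$.

Add $d+1$ functions that are negative on $P$ and whose common nonpositivity set is a simplex. Choose them to preserve general position, and assign them $A_i=\emptyset$. Signatures on $P$ are unchanged, and $\{x\in H:F(x)\neq\emptyset\}$ is now bounded. Call $x\in H$ a *corner* if $F(x)\ne\emptyset$ and $|T(x)|=d$. There are finitely many corners.

**Step 1: there are at most $3^d$ signatures per corner.** For $y$ sufficiently close to any given $x$,
$$F(y)=F(x)\cap\bigcap_{i\in T(x):\,h_i(y)>0}A_i,$$
$$T(y)=\{i\in T(x):h_i(y)=0,\ F(y)\not\subset A_i\}.$$
So near $x$, the signature is determined by the signs of the $h_i$ with $i\in T(x)$. There are at most $d$ of these functions.

Let $\Sigma\subset H$ be the set of points with a given signature whose flat is nonempty. Let $x\in\overline\Sigma$ be an extreme point of the convex hull of $\overline\Sigma$. The first formula shows that $F(x)\ne\emptyset$.

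If $|T(x)|<d$, all $h_i$ with $i\in T(x)$ are constant along some direction $w\ne0$. Points of $\Sigma$ near $x$ then stay in $\Sigma$ under small translations by $\pm\epsilon w$. Hence $x\pm\epsilon w\in\overline\Sigma$, contradicting extremality. Every signature therefore occurs arbitrarily close to a corner, which proves the claim.

**Step 2: counting corners.** Choose a generic affine function $\lambda$ on $H$. It separates the corners, and at each corner $x$,
$$\lambda(y)-\lambda(x)=\sum_{i\in T(x)}c_{x,i}h_i(y)$$
with all $c_{x,i}\ne0$. Choose a sign $\sigma$ such that $U=\{i\in T(x):\sigma c_{x,i}>0\}$ has at most $\lfloor d/2\rfloor$ elements, and label $x$ by $(\sigma,U)$. It suffices to show that at most $\binom{D+d}d$ corners share a label.

Let $x,y$ share the label $(\sigma,U)$, with $\sigma\lambda(y)<\sigma\lambda(x)$. The terms with $i\in U$ vanish, because $U\subset T(y)$. All other terms have $\sigma c_{x,i}<0$, so one of them has $h_i(y)>0$. Thus
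$$F(y)\subset A_i\quad\text{for some }i\in T(x).\tag{3}$$

For each corner $x$, choose $p_x\in F(x)$ outside every $A_i$ with $i\in T(x)$. This is possible because a real affine space is not a finite union of proper affine subspaces. For each $i\in T(x)$, take an affine function on $\mathcal A$ that vanishes on $A_i$ but not at $p_x$. Let $f_x$ be the product of these $d$ functions.

We have $f_x(p_x)\ne0$. By (3), $f_x(p_y)=0$ whenever $y$ has the same label and $\sigma\lambda(y)<\sigma\lambda(x)$. The polynomials belonging to one label are therefore linearly independent. They have degree at most $d$ in at most $D$ variables, so there are at most $\binom{D+d}d$ of them. ∎

Next we show that each signature accounts for a bounded amount of homology.

*Proof of Theorem 3.1.* Put $\Pi=P_1\times\dots\times P_r$, and let $\mathcal A$ be its affine hull, of dimension at most $rd$. Write its points as $z=(z^1,\dots,z^r)$ and define
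$$A_i=\{z\in\mathcal A:z_i^1=\dots=z_i^r\},\qquad C_i=\{z\in\mathcal A:z_i^1,\dots,z_i^r\le0\}.$$
The tuples with a common ReLU image form the polyhedron
$$Z=\Pi\cap\bigcap_{i=1}^n(A_i\cup C_i).$$
The map $z\mapsto\mathrm{ReLU}(z^1)$ sends $Z$ onto the overlap. Its fibers $\prod_a(P_a\cap\mathrm{ReLU}^{-1}(y))$ are convex. By (P1), it suffices to bound $\beta(Z)$.

**Step 1: general position.** Replace the threshold $0$ in $C_i$ by a small $c_i>0$. The resulting set $Z_c$ contains $Z$. By compactness, for small $c$ it lies in a neighborhood that retracts onto $Z$. Hence $\beta(Z)\le\beta(Z_c)$.

For generic $c$, the functions $x_i-c_i$ are in general position on the affine hull of $P_1$. After translating all polytopes by $-c$, we may assume this for $h_i(x)=x_i$, and keep the name $Z$.

**Step 2: the local structure of $Z$.** Fix $v\in Z$ and put
$$x=v^1,\quad F=F(x),\quad E=\{i:F\not\subset A_i\},\quad T'=\{i\in T(x):v\in A_i\}.$$
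If $x_i>0$, then near $v$ the $i$-th condition says $z\in A_i$. So $v\in F$, and $Z\subset F$ near $v$. Membership in $F$ implies all conditions with $i\notin E$.

If $i\in E$, then $x_i\le0$. Since $v\in A_i\cup C_i$, this gives $v\in C_i$. If also $i\notin T'$, then $x_i<0$ or $v\notin A_i$. In either case, $A_i\cup C_i$ agrees with $C_i$ near $v$.

Consequently $Z$ agrees near $v$ with
$$C\cap\bigcap_{i\in T'}(A_i\cup C_i),\qquad\text{where } C=\Pi\cap F\cap\bigcap_{i\in E\setminus T'}C_i.\tag{4}$$
This is a union of $2^{|T'|}$ convex polytopes. Their intersection $K(F,T')$ contains $v$ and depends only on $(F,T')$.

**Step 3: critical points.** Triangulate $Z$. Choose a linear function $\psi$ that separates the vertices and has a unique minimizer on each of the finitely many polytopes $K(F,T')$.

Suppose that a vertex $v$ is not the minimizer on its own $K(F,T')$. Then one descending direction belongs to all the convex pieces of (4). So $\Lambda_v$ is star-shaped and contributes nothing in (P4).

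For the remaining vertices, apply (2) to the tangent cones of the sets in (4), sliced by $\psi=-1$. This gives $\tilde\beta(\Lambda_v)\le3^{|T'|}$.

Each pair $(F,T')$ accounts for at most one such vertex. A signature $(F,T)$ therefore contributes at most $\sum_{T'\subset T}3^{|T'|}\le4^d$. Lemma B.1 with $D=rd$ completes the proof. ∎

*Proof of the upper bound in Theorem 4.1.* The representation is a union of $R_{L-1}$ sets $\mathrm{ReLU}(P_a)$. The sum in (P2) has at most $R_{L-1}^{k+1}$ terms, and Theorem 3.1 bounds each of them.

We have $n_L+d+1\le1.1n_L$, and $\lfloor d/2\rfloor\ge d/3$ for $d\ge2$. So the binomial sum in that theorem is at most $(9n_L/d)^{\lfloor d/2\rfloor}$, which also holds for $d=1$. Each term is thus at most
$$2\cdot12^d\,2^{(k+2)d}\,3^d\,(n_L/d)^{\lfloor d/2\rfloor}\le24^{d(k+1)}(n_L/d)^{\lfloor d/2\rfloor}.$$
Now use (1), $L\ge2$ and $24e<66$. ∎

*Proof of the upper bounds in Theorem 4.2.* The output is a union of $R_L$ convex polytopes. Their intersections are convex, so (P2) gives $\beta_k\le\binom{R_L}{k+1}$.

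For overlap regions, note that a simplex of dimension at most $d$ cut by $n$ hyperplanes has a barycentric subdivision of size $O(n^d)$. Indeed, a complete flag of faces is determined by its flag of affine hulls and at most $d$ choices of side. Working layer by layer, we partition $\mathcal M$ into $R=O((n_1\cdots n_L)^d)$ relatively open simplices, each with constant codeword.

The set $\mathcal J(y)$ is determined by which of their images contain $y$. Inside an affine space of dimension $j\le d$, each image is described by $O(1)$ affine equations and inequalities. Only $O(R^j)$ membership patterns occur there.

If $m\le d$, apply this to $\mathbb R^m$. Otherwise apply it to the affine hull of each of the $R$ images. The resulting bound is $O(R^{\min(m,d+1)})$. ∎

## C Expressivity Constructions

### C.1 Labeled copies of a cube

We fold many boxes onto one cube. A counter $t$ remembers which box a point came from, and a function $g$ detects unwanted points. Unused neurons have preactivation $-1$.

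**Lemma C.1.** *Let $l\ge1$, and let $q_j$ be positive integers with $n_j\ge3dq_j+2d+2$ for $j<l$. There are weights for the first $l-1$ layers, and continuous functions $s:\mathcal M\to\mathbb R^d$, $t:\mathcal M\to\mathbb R$ and $g:\mathcal M\to[0,\infty)$, with these properties.*

1. *The set $\{g=0,\ s\in[0,1]^d\}$ consists of $\prod_{j<l}q_j^d$ disjoint boxes, near which $\mathcal M$ coincides with an affine $d$-space. The function $s$ maps each box affinely onto $[0,1]^d$, and $t$ numbers the boxes $0,1,2,\dots$*
2. *Fix any $B\ge1$ real breakpoints. With $d(B+1)+2d+2$ neurons in layer $l$, the following are all affine functions of $\Phi^l$: $t$, $g$, and every continuous piecewise linear function of one $s_i$ with those breakpoints.*
3. *No preactivation in layers $1,\dots,l$ vanishes at an interior point of a box where all $s_i$ avoid the breakpoints.*

*Proof.* Let $l=1$. Let $H$ be the affine hull of a $d$-dimensional polytope of $\mathcal M$. In the relative interior of that polytope, choose a cube that misses all polytopes not contained in $H$. Let $s$ be an affine map sending this cube onto $[0,1]^d$.

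In the quotient by $H$, each polytope spans a subspace of dimension at most $d+1$. A generic linear map to $\mathbb R^{d+1}$ is injective on all these subspaces. This gives an affine map $\pi$ that vanishes on $H$ and nowhere on $\mathcal M\setminus H$.

The points of $\mathcal M$ outside the cube with $s\in[0,1]^d$ form a compact set disjoint from $H$. Rescale $\pi$ so that $\|\pi\|_\infty>1$ on this set, and put
$$t=0,\qquad g=\sum_{i=1}^{d+1}\big(\mathrm{ReLU}(\pi_i-1)+\mathrm{ReLU}(-\pi_i-1)\big).$$
This uses $2d+2$ neurons. For each $i$, add the neurons $\mathrm{ReLU}(s_i-b)$ for all breakpoints $b$, and $\mathrm{ReLU}(b-s_i)$ for one of them. All three properties follow.

To pass from $l$ to $l+1$, choose $q=q_l$ disjoint closed intervals of positive length in $[0,1]$. Use their endpoints and the midpoints of the gaps as the $3q-1$ breakpoints. Take piecewise linear functions $\phi$ and $\operatorname{dig}$ such that $\phi$ maps each interval affinely onto $[0,1]$, and $\operatorname{dig}$ numbers the intervals $0,\dots,q-1$. Replace
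$$s_i\text{ by }\phi(s_i),\qquad t\text{ by }q^dt+\sum_iq^{i-1}\operatorname{dig}(s_i),\qquad g\text{ by }g+\sum_i\operatorname{dist}(s_i,\text{intervals}).$$
These are affine functions of $\Phi^l$. Layer $l+1$ treats the new $s_i$ as before, and carries $t$ and $g$ in two neurons with large positive biases. ∎

### C.2 The lower bound in Theorem 4.1

We arrange $k+1$ families of parallel sheets so that they cross in a grid. The last layer makes the same sheets do this in many separate places, which we call windows.

**Step 1: the first $L-1$ layers.** Put
$$q_l=\lfloor n_l/(12d)\rfloor,\qquad Q=\prod_{l<L}q_l^d,\qquad p=\lfloor n_L/(4d)\rfloor.$$
Apply Lemma C.1 with $l=L-1$. In that layer, repeat the folding step with $2q_{L-1}$ intervals, each labeled by a bit and a digit. This needs $6dq_{L-1}+2d+2\le n_{L-1}$ neurons.

We obtain affine functions $u_i,e_i,v_i,t,g$ of $\Phi^{L-1}$ such that:

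- $g\ge0$, and $\{g=0\}$ is a disjoint union of boxes, one for each value of $(e,t)\in\{0,1\}^d\times\{0,\dots,Q-1\}$;
- $u$ maps each box affinely onto $[-p^2-1,p^2+1]^d$;
- $v_i=e_iu_i$ on the boxes.

The last property is available because $e_i$ and $u_i$ depend on the same coordinate $s_i$, and $e_i$ is constant on each interval.

**Step 2: windows.** Group the $d$ coordinates into blocks of two, with one singleton if $d$ is odd. For a block of two and $\nu\in\{1,\dots,p\}$, set
$$c_\nu=(\nu,\nu^2),\qquad V_\nu=\begin{pmatrix}4\nu+1&-2\\4\nu-1&-2\end{pmatrix},\qquad\kappa_\nu=(8\nu,-4).$$
The matrix $V_\nu$ is invertible, and $\kappa_\nu$ lists its column sums. For $\Delta=\nu'-\nu\ne0$, the entries of $V_\nu(c_{\nu'}-c_\nu)$ are
$$\pm\Delta-2\Delta^2\le-1.\tag{5}$$
For a singleton, allow only $\nu=1$, with $c_1=0$ and $V_1=\kappa_1=1$.

A *window* $\omega$ is a choice of $\nu$ in every block. There are $p^{\lfloor d/2\rfloor}$ windows. Assembling the blocks gives vectors $c_\omega,\kappa_\omega\in\mathbb R^d$ and a block diagonal matrix $V_\omega$.

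**Step 3: the last layer.** For a block $b$ and an index $\nu$, let $y_{b,\nu}$ have entries
$$(u_i-c_{\nu,i})+\big((1+\delta\kappa_{\nu,i})^{-1}-1\big)(v_i-c_{\nu,i}e_i),\qquad i\in b.$$
These are affine in $\Phi^{L-1}$. On the boxes they equal $(u_i-c_{\nu,i})/(1+\delta\kappa_{\nu,i}e_i)$.

Layer $L$ has the following preactivations, where scalars are added entrywise.

| Neurons | Preactivations |
|---|---|
| position, for each $b,\nu$ | $\frac12+V_\nu y_{b,\nu}$ |
| fence, for each $b,\nu$ | $V_\nu(u_b-c_\nu)-\theta-\Gamma\sum_ie_i$ |
| height | $\Gamma+\sum_iu_i+\epsilon t$ |
| alarms | $g-\eta$; $\ e_1+\dots+e_k-\frac32$; $\ \pm(e_i-e_k)-\frac12$ for $i>k$ |

There are at most $2dp+2d+1\le n_L$ neurons. We choose the positive constants in the order $\delta,\Gamma,\eta,\theta,\epsilon$.

By (5), we can take $\delta$ so small that, in every box at $u=c_\omega$, the position neurons not belonging to $\omega$ have negative preactivation. Take $\Gamma$ so large that the height is positive on all boxes and the fences are strictly inactive on boxes with $e\ne0$, for all $\theta,\epsilon\ge0$.

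Put $I_0=\emptyset$, $I_j=\{j\}$ for $0<j<k$, and $I_k=\{k,\dots,d\}$. On a box, all alarms are off exactly when $e$ is the indicator of some $I_j$. We call these boxes family $j$.

**Step 4: the representation in a window.** Let $X=\Phi^L(\mathcal M)$, and let $\Psi$ collect the position and alarm outputs. Let $o_\omega$ equal $\frac12$ on the $d$ position neurons of $\omega$ and zero on the other coordinates of $\Psi$.

On the boxes, $\Psi=o_\omega$ at exactly $(k+1)Q$ points, namely those with $u=c_\omega$ in the $k+1$ families. Ignoring the alarm $g-\eta$, the other solutions in $\mathcal M$ form a compact set on which $g>0$. A sufficiently small $\eta$ excludes them for all windows.

By compactness, the preimage of a small neighborhood of $o_\omega$ lies close to these points. There, only the height and the position and fence neurons of $\omega$ can be active. We use the following affine coordinates on their outputs:
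$$y=V_\omega^{-1}(\text{position}-\tfrac12),\qquad f=\text{fence},\qquad h=\text{height}-\Gamma-\sum_i(c_{\omega,i}+y_i).$$
Define
$$\lambda_j(y)=\sum_{i\in I_j}\kappa_{\omega,i}y_i,\qquad\tau_j=\frac{h-\delta\lambda_j(y)}\epsilon\qquad(0\le j\le k).$$
Let $f_0(y)=\mathrm{ReLU}(V_\omega y-\theta)$, and let $f_j=0$ for $j\ge1$.

Since $u_i-c_{\omega,i}=(1+\delta\kappa_{\omega,i}e_i)y_i$, the box of family $j$ with $t=a$ maps locally onto the sheet
$$Y_{j,a}=\{\|y\|<\rho,\ \tau_j=a,\ f=f_j(y)\}.$$
For a small $\rho>0$, the union $X_\omega$ of these sheets is open in $X$, and different windows are disjoint. We can choose $\rho$ independently of $\theta$ and $\epsilon$, since $\Psi$ involves neither.

For $\mathbf a\in\{0,\dots,Q-1\}^{k+1}$, put $K_{\mathbf a}=\bigcap_jY_{j,a_j}$. On this set,
$$V_\omega y\le\theta,\qquad\sum_i(V_\omega y)_i=\sum_{j=1}^k\lambda_j(y)=\frac\epsilon\delta\sum_{j=1}^k(a_0-a_j)\ge-\frac{kQ\epsilon}\delta.$$
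These inequalities force $\|y\|\le\rho/2$ when $\theta$ and $\epsilon$ are small. Hence $K_{\mathbf a}$ is compact. This is the purpose of the fences.

**Step 5: independent cycles.** On the space $E=\{f=0,\ y_i=0\text{ for }i>k\}$, the functions $\tau_0,\dots,\tau_k$ are coordinates, because every $\kappa_{\omega,i}$ is nonzero. Choose $\epsilon$ so small that $V_\omega y<\theta$ and $\|y\|<\rho$ throughout $\{\tau\in[-1,Q]^{k+1}\}\subset E$.

For each $\mathbf a\in\{0,\dots,Q-2\}^{k+1}$, the set $X$ then contains the boundary $\Sigma_{\omega,\mathbf a}$ of the cube $\mathbf a+[0,1]^{k+1}$ in $E$. We show that these $k$-cycles are independent in all of $X$.

Let $W=\{x\in X_\omega:\|\tau-\mathbf a\|_\infty<\frac12\}$, and define $D:W\to\mathbb R^{k+1}$ by
$$D_j=|\tau_j-a_j|+\|f-f_j(y)\|.$$
Each point of $W$ lies on some $Y_{j,a_j}$. So $D$ maps into the boundary of the nonnegative orthant, which is homeomorphic to $\mathbb R^k$, and $D^{-1}(0)=K_{\mathbf a}$. Since $K_{\mathbf a}$ is compact and $W$ is open, excision gives a linear functional
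$$H_k(X)\to H_k(X,X\setminus K_{\mathbf a})\cong H_k(W,W\setminus K_{\mathbf a})\xrightarrow{D_*}H_k(\mathbb R^k,\mathbb R^k\setminus0).$$

On $\Sigma_{\omega,\mathbf a}\cap W$ we have $D=\tau-\mathbf a$, a homeomorphism onto a neighborhood of $0$. The functional thus takes the value $\pm1$ on $\Sigma_{\omega,\mathbf a}$. It vanishes on every cycle that misses $K_{\mathbf a}$. A cycle $\Sigma_{\omega',\mathbf a'}$ can meet $K_{\mathbf a}$ only if $\omega'=\omega$ and $\mathbf a'\le\mathbf a$ entrywise.

The matrix pairing functionals with cycles is therefore triangular with nonzero diagonal, and
$$\beta_k(X)\ge p^{\lfloor d/2\rfloor}(Q-1)^{k+1}.$$
We have $p\ge n_L/(8d)$, $q_l\ge\max(2,n_l/(18d))$ and $Q-1\ge Q/2$. This gives the stated bound.

**Step 6: stability.** The cycles lie in compact patches of the sheets on which $V_\omega y<\theta$. No preactivation in any layer vanishes on the preimages of these patches.

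After a small change of all parameters, the network is still affine there, with the same $d+1$ active neurons in layer $L$. The patches remain pieces of hyperplanes in the same $(d+1)$-dimensional space. Their traces on $E$ are small perturbations of the hyperplanes $\tau_j=a$. The new representation $X'$ thus contains the boundary of a polytope close to each original cube.

Moreover, $X'$ lies in a neighborhood that retracts onto $X$, by (P3). The retraction sends the new cycles to the homology classes of the old ones. They are therefore independent in $H_k(X')$. ∎

### C.3 The lower bounds in Theorem 4.2

It suffices to map into $\mathbb R^{k+1}\subset\mathbb R^m$. Let $\chi$ be the first coordinate.

Choose linear hyperplanes $H_0,\dots,H_k$ with independent normals, none equal to $\ker\chi$. Since $d\ge k$, we can choose vectors $\alpha_{1,j},\dots,\alpha_{d,j}$ that span $H_j$ and satisfy $\chi(\alpha_{i,j})=1$. Let $C_j$ be the cone they generate, and let $o_j$ lie in its relative interior.

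We also need vectors $\zeta_{i,j}\in\ker\chi$ with
$$\sum_i\zeta_{i,j_i}=0\iff j_1=\dots=j_d.$$
Take $\zeta_{i,j}=jr_i\zeta$, where $0\ne\zeta\in\ker\chi$, the reals $r_i$ sum to zero, and $r_2,\dots,r_d$ are rationally independent.

Apply Lemma C.1 with $l=L$ and $q_j=\lfloor n_j/(12d)\rfloor$. Choose $(k+1)q$ marked points in $(0,1)$, with $q$ of each color $j\in\{0,\dots,k\}$. Surround them by disjoint closed intervals. On the interval around a point $s^*$ of color $j$, define
$$\gamma_i(s)=\zeta_{i,j}+|s-s^*|\,\alpha_{i,j}.$$
Interpolate linearly between the intervals, and extend constantly outside them. Then $\chi\circ\gamma_i$ is positive except at the marked points. There are $3(k+1)q$ breakpoints, so we can take $q=\Theta(n_L)$.

The map
$$F_0=(g,0,\dots,0)+\sum_i\gamma_i(s_i)$$
is affine in $\Phi^L$. It vanishes exactly when $g=0$ and all $s_i$ are marked points of one color. Number these zeros $x_{j,a}$, where $j$ is the color and
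$$0\le a<Q=q^d\prod_{l<L}q_l^d=\Theta\big((n_1\cdots n_L)^d\big).$$
A small neighborhood of $x_{j,a}$ maps onto a neighborhood of $0$ in $C_j$.

If the numbering is by digits as in Lemma C.1, there are affine functions $t'$ and $o$ of $\Phi^L$ that equal $a$ and $o_j$ near $x_{j,a}$. Choose $\xi\notin\bigcup_jH_j$ and put
$$\Phi^{\rm out}=F_0-\theta o+\epsilon t'\xi.$$

Take $\theta$ small. By compactness, only the neighborhoods of the $x_{j,a}$ map near the origin. There is then a ball around the origin in which, for all sufficiently small $\epsilon$, the image coincides with
$$\bigcup_{j,a}(H_j+\epsilon a\xi).$$
For small $\epsilon$, this ball contains all $(Q-1)^{k+1}$ bounded cells of the grid. Each is a bounded component of the complement of the image. Alexander duality (Hatcher, 2002) gives $\beta_k\ge(Q-1)^{k+1}$.

Finally, neighborhoods of different points $x_{j,a}$ share no codeword, because some breakpoint neuron separates them. The $Q^{k+1}$ vertices of the grid therefore have distinct sets $\mathcal J(y)$, each with at least two elements. Taking $k=\min(d,m-1)$ gives the lower bound on overlap regions. ∎
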